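# ADMISSIBILITY OF THE UNIFORM PRIOR POSTERIOR OVER CLASSES OF NORMAL PRIORS: SERIES TESTS AND A LAW OF THE ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

Let $X\sim N(\theta,I)$ in dimension 1 or 2, and suppose that the posterior density under an unknown prior $N(\mu,bI)$ is estimated with squared $L_2$ loss. Gatsonis (1984) proved that the posterior obtained from the uniform prior is admissible: for each $b$, any other procedure does worse at some $\mu$. We determine how far from the origin these values of $\mu$ must extend as $b\to\infty$. On the line the distance is at least $(1+o(1))\sqrt{b\log b}$. In the plane its ratio to $\sqrt{b\log\log b}$ has lower limit at least $\sqrt2$ and upper limit at least $2$. All three constants are attained. The proof uses a necessary and sufficient test for admissibility to survive the deletion of any bounded set of hyperparameters. This test applies to every class of such priors which contains all distant means at some one variance. A second test decides admissibility in the plane for every class whose means lie on a line through the origin.

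*Key words and phrases.* Noninformative priors, classes of priors, admissibility, Stein phenomenon, Hardy inequality, law of the iterated logarithm.

## 1. Introduction

Gatsonis (1984) treated the choice of a posterior as an estimation problem. The prior is an unknown member of a class $\Pi$, and a procedure is judged by its expected squared distance from the true posterior. For a normal mean he showed that the posterior $\bar\delta$ obtained from the uniform prior is admissible in dimensions 1 and 2 and inadmissible in higher dimensions. His admissibility proof uses only the conjugate priors with one fixed covariance matrix. The conclusion becomes stronger as $\Pi$ becomes smaller, and in this paper we ask how small $\Pi$ can be.

We consider the priors $N(\mu,bI)$. For a procedure $\delta$ other than $\bar\delta$, let $\rho_\delta(b)$ be the supremum of the values $|\mu|$ at which $\delta$ has the larger risk. In Section 5 we show that

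$$\liminf_{b\to\infty}\frac{\rho_\delta(b)}{\sqrt{b\log b}}\ge1$$

in dimension 1, and that

$$\liminf_{b\to\infty}\frac{\rho_\delta(b)}{\sqrt{b\log\log b}}\ge\sqrt2,\qquad \limsup_{b\to\infty}\frac{\rho_\delta(b)}{\sqrt{b\log\log b}}\ge2$$

in dimension 2. In each dimension we construct a recentering of $\bar\delta$ which gives equality throughout.

These bounds come from the series tests of Sections 3 and 4. We divide the hyperparameter space into cells of comparable priors and give each cell a weight, which measures how plausible its members find the origin. Suppose first that the class contains all distant means at some one variance. Then the rate of decay of the tails of the sum of the weights decides whether admissibility survives the deletion of bounded sets. Suppose instead that the dimension is 2 and the means lie on a line through the origin, as they do when $\theta_1,\theta_2$ are identically distributed. Then $\bar\delta$ is admissible exactly when the sum of the squared weights diverges. One half of each test holds for every class of priors $N(\mu,bI)$. We do not obtain a single criterion for all such classes.

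Most related work compares risks at every $\theta$. This includes the recurrence criteria of Brown (1971) for point estimators (see also Roshka, 2026), those of Eaton (1992) and Eaton, Hobert, Jones and Lai (2008) for formal posteriors, and the $L_2$ domination results of Kubokawa, Marchand and Strawderman (2015). Comparison over a class of priors is familiar from robust Bayesian analysis and ensemble minimaxity (see Berger, 1985, Section 4.7, and Maruyama, Brown and George, 2022). We know of no earlier series test for admissibility in terms of the class, and our results hold also for point estimation with quadratic loss.

The closest mathematical relatives of our tests concern sets of determination. See Dahlberg (1976) and Hayman and Lyons (1990) for harmonic functions, and Ranošová (1994) for the heat equation. We borrow from that subject the use of sums over Whitney cells. It is concerned with representing functions as mixtures, however, and we shall see that $\bar\delta$ can be admissible when the uniform prior is not a mixture of the available priors. The form of our first test is that of Muckenhoupt's (1972) condition for Hardy's inequality.

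## 2. Definitions and preliminary results

Throughout, $n=1$ or $2$, $X\sim N(\theta,I)$, and $p_t$ is the $N(0,tI)$ density. A linear change of variables covers the case of a known covariance $A$ with priors $N(\mu,bA)$. The letters $c,C$ denote positive constants which may change from line to line.

For $s=(\mu,b)\in R^n\times(0,\infty)$ put $\sigma=(1+b)^{1/2}$. The prior is $\pi_s=p_b(\cdot-\mu)$, the marginal density is $m_s=p_{\sigma^2}(\cdot-\mu)$, and $Q_s(x)$ is the posterior density. A procedure $\delta$ assigns measurably to each $x$ a nonnegative function $\delta(x)\in L_2(R^n)$ with integral at most 1. Its risk is

$$R(s,\delta)=\int\|\delta(x)-Q_s(x)\|^2m_s(x)\,dx.$$

We identify procedures which agree for almost all $x$, and write $\bar\delta(\theta\mid x)=p_1(x-\theta)$.

Let $S$ be a nonempty set of points $s$. We say that $\bar\delta$ is *admissible over $S$* if no procedure has risk at most $R(s,\bar\delta)$ throughout $S$ and smaller risk somewhere in $S$. Equivalently,

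$$R(s,\delta)\le R(s,\bar\delta)\quad\text{for all }s\in S\tag{2.1}$$

implies $\delta=\bar\delta$. Indeed, if some $\delta\ne\bar\delta$ satisfies (2.1), then $(\delta+\bar\delta)/2$ satisfies it strictly, by strict convexity. In particular, admissibility passes from $S$ to every larger set.

Define

$$|s|=\max(|\mu|,\sigma),\qquad S_r=\{s\in S:|s|\ge r\},$$

$$g_s(x)=\exp\left(-\frac{|x-\mu|^2}{2\sigma^2}\right),\qquad w_s=g_s(0).$$

For unbounded $S$, we call $\bar\delta$ *admissible at infinity over $S$* if it is admissible over $S_r$ for every $r$.

A *cell of level* $j=0,1,\dots$ is a set

$$K=\{s:\ 2^j\le\sigma<2^{j+1},\ \mu\in2^j(k+[0,1)^n)\},\qquad k\in Z^n.$$

Our tests are expressed through

$$W_q(S)=\sum_K\ \sup_{s\in S\cap K}w_s^q\quad(q=1,2),\qquad G(r)=\begin{cases}r,&n=1,\\ \log r,&n=2.\end{cases}$$

Cells which miss $S$ contribute zero. The functional $W_q$ is monotone and subadditive. A rotation of the coordinates changes it by at most a bounded factor, since a rotated cell meets boundedly many cells.

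The *shells* are the sets $H_\ell=\{2^\ell\le|s|<2^{\ell+1}\}$, $\ell\ge0$. A cell meets at most three shells, so

$$W_q(S)\le\sum_\ell W_q(S\cap H_\ell)\le3W_q(S).\tag{2.2}$$

A set is *sparse* if it has at most one point in each cell. A *grid* in $H_\ell$ is a sparse subset of $H_\ell$, possibly empty, whose points all have the same level.

**LEMMA 2.1.** *Let $T\subset H_\ell$ and $q\in\{1,2\}$. The following hold with constants independent of $\ell$ and $T$.*

(a) *If $T$ is sparse and $\alpha>0$, then $\sum_T(|s|/\sigma)^2w_s^\alpha\le C_\alpha$.*

(b) *If $|\mu|\ge a\sigma$ on $T$, where $a\ge1$, and the means lie in a subspace of dimension $d\ge1$, then $W_q(T)\le Ca^de^{-qa^2/2}$.*

(c) *$T$ contains a grid $F$ with $\sum_Fw_s^q\ge cW_q(T)$.*

PROOF. The cells meeting $H_\ell$ have levels $\ell-i$ with $i\ge0$. At most $C2^{ni}$ of them have level $\ell-i$, and in case (b) at most $C2^{di}$ of these meet $T$. A point of $H_\ell$ of that level satisfies

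$$2^{i-1}<|s|/\sigma<2^{i+1},$$

with $|s|=|\mu|$ when $i\ge1$. Summation over $i$ gives (a).

For (b), the indices with $2^{i-1}\le2a$ account for at most $Ca^d$ cells, each contributing at most $e^{-qa^2/2}$. For the other indices, sum using $|\mu|^2/\sigma^2\ge a^2+\frac34 4^{i-1}$.

For (c), let $i_0$ be the least index occurring in $T$. Its level contributes at least $\exp(-2q4^{i_0})$ to $W_q(T)$. The indices $i\ge i_0+3$ contribute at most

$$C\sum_{i\ge i_0+3}2^{ni}\exp(-q4^i/8)\le C\exp(-2q4^{i_0}).$$

Hence one of $i_0,i_0+1,i_0+2$ carries a fixed fraction of $W_q(T)$. Choose a point of nearly maximal weight in each occupied cell of that level. □

**LEMMA 2.2.** *For each $\ell$ let $F_\ell$ be a grid in $H_\ell$, and let $F=\bigcup F_\ell$.*

(a) *For $\alpha>0$, $\sum_{F_\ell}g_s(x)^\alpha\le C_\alpha\min(1,4^\ell/|x|^2)$.*

(b) *If $0\le c_s\le1$, then $\sum_Fc_sg_s(x)\le C+\sum_Fc_sw_s$ for all $x$.*

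PROOF. The means in a grid lie in distinct cubes of one lattice, whose side is comparable to each $\sigma$. Thus $\sum_{F_\ell}g_s^{\alpha/2}\le C_\alpha$. If $|x|\ge2^{\ell+2}$, then $|x-\mu|/\sigma\ge|x|/2^{\ell+2}$, so $g_s(x)^{\alpha/2}\le C_\alpha4^\ell/|x|^2$. This proves (a).

For (b), the case $x=0$ is trivial, so let $2^k\le|x|<2^{k+1}$. The shells $\ell\le k+2$ contribute at most $C$, by (a). If $\ell\ge k+3$, put $y=|s|/\sigma$ and $u=2^{k+1-\ell}y^2\le y^2/4$. Since $e^{y^2/4}\le Cw_s^{-1/2}$,

$$g_s(x)\le w_se^u\le w_s+w_sue^u\le w_s+C2^{k-\ell}y^2w_s^{1/2}.$$

The last terms have bounded sum by Lemma 2.1(a). □

Call $s$ *remote* if $|\mu|>\sigma^2$. A remote point of $H_\ell$ has $|\mu|^2/\sigma^2>2^\ell$. By Lemma 2.1(b), such points contribute at most $C2^\ell\exp(-2^{\ell-1})$ to $W_q$. They therefore affect neither the finiteness of $W_2(S)$ nor that of $\limsup_{r\to\infty} G(r)W_1(S_r)$. Every point which is not remote satisfies $\sigma^2\ge|s|$.

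## 3. Admissibility

We use the method of Blyth (1951), with logarithmic cutoffs in the plane as in James and Stein (1961). The difficulty is that the approximating priors must be mixtures of members of $S$. For a positive function $\pi$ put

$$I(\pi)=\int\frac{|\nabla\pi|^2}{\pi},\qquad J_\pi=p_1*\frac{|\nabla\pi|^2}{\pi}.$$

By the Cauchy–Schwarz inequality, $|\nabla\pi|^2/\pi$ is subadditive in $\pi$, and convolution with a probability density does not increase $I$.

**LEMMA 3.1.** *Let $\delta$ satisfy* (2.1), *and put $V(x)=\|\delta(x)-\bar\delta(x)\|$. Let $\pi=\int\pi_s\,\nu(ds)$, where $\nu$ is a finite nonzero measure on $S\cap\{b\ge b_0\}$ and $b_0>0$. If $m=p_1*\pi$, then*

$$\int mV^2\le C\int V(mJ_\pi)^{1/2}\qquad\text{and}\qquad\int mV^2\le CI(\pi),\tag{3.1}$$

*where $C$ depends only on $b_0$.*

PROOF. The densities $\bar\delta(x)$ and $Q_s(x)$, $b\ge b_0$, are bounded by a constant $\kappa$. The same is true of the posterior $Q(x)$ under $\pi$, which is a mixture of the $Q_s(x)$. By (2.1), $\int m_sV^2\le4R(s,\bar\delta)\le C$. Hence $\int mV^2<\infty$, and we may integrate the inequality

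$$\int m_sV^2\le2\int\langle\delta-\bar\delta,\ m_sQ_s-m_s\bar\delta\rangle\,dx,$$

which is (2.1), with respect to $\nu$. Both sides are linear in $\pi_s$, so

$$\int mV^2\le2\int mV\|Q-\bar\delta\|.$$

Let $Z\sim N(0,I)$. The Gaussian Poincaré inequality states that $\operatorname{Var}u(Z)\le E|\nabla u(Z)|^2$ (see Chen, 1982). Using also $1-y\le1-y^2$ on $[0,1]$, we find

$$\begin{aligned}\|Q(x)-\bar\delta(x)\|^2&\le4\kappa\big\|\sqrt{Q(x)}-\sqrt{\bar\delta(x)}\big\|^2=8\kappa\Big(1-\frac{E\sqrt{\pi(x+Z)}}{\sqrt{m(x)}}\Big)\\&\le\frac{8\kappa\operatorname{Var}\sqrt{\pi(x+Z)}}{m(x)}\le\frac{2\kappa J_\pi(x)}{m(x)}.\end{aligned}$$

This gives the first inequality. The second follows by Cauchy–Schwarz, since $\int J_\pi=I(\pi)$. □

**LEMMA 3.2.** *Fix $t\ge0$. For nonremote $s$ with $|s|\ge2(1+t)$, let $h_s(x)=\exp\{-|x-\mu|^2/(2(b-t))\}$. Then, with constants depending only on $t$,*

$$h_s\le g_s,\qquad|\nabla h_s|^2/h_s\le C\sigma^{-2}g_s^{2/3},\tag{3.2}$$

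$$h_s(x)\ge cw_s\quad\text{for }|x|\le\sigma^2/|s|,\text{ in particular for }|x|\le1.\tag{3.3}$$

*Let $F$ be a finite nonempty set of such points, sparse in each shell, with $|s|\ge r$ on $F$. If $h=\sum_Fc_sh_s$ and $0<c_s\le1$, then*

$$|\nabla h|^2/h\le Cr^{-2}\quad\text{on }|x|\le r/2.\tag{3.4}$$

PROOF. The variance $\tau=b-t$ lies in $[\sigma^2/2,\sigma^2]$, which gives (3.2). For $|x|\le\sigma^2/|s|$,

$$\frac{|x-\mu|^2}{2\tau}\le\frac{|\mu|^2}{2\tau}+3\le\frac{|\mu|^2}{2\sigma^2}+(1+t)\frac{|\mu|^2}{\sigma^4}+3,$$

and (3.3) follows because $|\mu|\le\sigma^2$. Finally, $g_s(x)\le Cw_s^{1/4}$ when $|x|\le|s|/2$. The left side of (3.4) is therefore at most $C\sum_F\sigma^{-2}w_s^{1/6}$. By Lemma 2.1(a), the shell $H_\ell$ contributes at most $C4^{-\ell}$ to this sum. □

**(I) Classes containing a layer.** A *layer* is a set $\{(\mu,b_0):|\mu|\ge r_0\}$ with $b_0>0$. Gatsonis's theorem gives admissibility over a layer with $r_0=0$. The next result says what can take the place of the missing centre.

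**THEOREM 3.1.** *Suppose that $S$ contains a layer and*

$$\limsup_{r\to\infty}G(r)W_1(S_r)=\infty.\tag{3.5}$$

*Then $\bar\delta$ is admissible at infinity over $S$.*

PROOF. Each $S_r$ satisfies the hypotheses, so it is enough to prove admissibility over $S$. Let $\delta$ satisfy (2.1). We may assume $r_0\ge2$.

By (2.2) and Lemma 2.1(c), along some sequence $r=2^L\to\infty$ there are finite sets $F\subset S_r$ of nonremote points, meeting each shell in a grid, such that

$$\Sigma=\sum_Fw_s\qquad\text{satisfies}\qquad G(r)\Sigma\to\infty.$$

Take $t=b_0$ in Lemma 3.2 and put $h=\sum_Fh_s$. Then $h\ge c\Sigma$ on the unit ball $B$. By Lemma 2.2(b), $h\le M=C+\Sigma$ everywhere.

Let $\rho=r/2$ if $n=1$ and $\rho=\sqrt r$ if $n=2$. For large $N$ define a radial function $u$ which vanishes for $|x|\le r_0$ and for $|x|\ge N^2$, equals 1 for $\rho\le|x|\le N$, and is linear in $G(|x|)$ in the two remaining ranges. For large $r$,

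$$\int|\nabla u|^2\le C/G(r)+C/G(N).$$

Set

$$U=\max(h,Mu^2),\qquad\pi=p_{b_0}*U.$$

The function $p_{b_0}*h_s$ is a multiple of $\pi_s$. The function $U-h$ is nonnegative, continuous and compactly supported in $|x|\ge r_0$, so $p_{b_0}*(U-h)$ is a mixture over the layer. Thus Lemma 3.1 applies to $\pi$.

Since $U$ is constant on $\rho\le|x|\le N$,

$$I(\pi)\le I(U)\le4M\int|\nabla u|^2+\int_{|x|<\rho}\frac{|\nabla h|^2}{h}+\int_{|x|>N}\frac{|\nabla h|^2}{h}.$$

The middle term is at most $C/r$ by (3.4). Taking $N$ large enough gives $I(\pi)\le C(1+\Sigma)/G(r)$. Also $m\ge c\Sigma\,(p_{1+b_0}*1_B)$. Hence (3.1) yields

$$\int(p_{1+b_0}*1_B)\,V^2\le\frac{C(1+\Sigma)}{\Sigma\,G(r)}\to0,$$

and $V=0$ almost everywhere. □

REMARK. If $n=1$ and $\sup_S\sigma w_s=\infty$, no layer is needed. Along a sequence with $\sigma w_s\to\infty$ the points are eventually nonremote. Take $\pi=h_s$ with $t=0$. Then $I(\pi)\le C/\sigma$ and $m\ge cw_s(p_1*1_B)$, and (3.1) again forces $V=0$.

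**(II) Arbitrary classes in the plane.** Without a layer we cannot fill the gaps between the available priors. The priors in the outer shells must then provide a smooth background for those in the inner ones.

**THEOREM 3.2.** *If $n=2$ and $W_2(S)=\infty$, then $\bar\delta$ is admissible at infinity over $S$.*

PROOF. A bounded set meets finitely many cells, so it is again enough to prove admissibility over $S$. Choose grids $F_\ell\subset S\cap H_\ell$ of nonremote points such that the numbers $E_\ell=\sum_{F_\ell}w_s^2$ have infinite sum. They are bounded, by Lemma 2.1(a).

Given a large $L$, let $N$ be least with $E_L+\dots+E_N\ge1$. Replace $F_\ell$ by the empty set for $\ell\notin[L,N]$, and put $U_\ell=\sum_{k\ge\ell}E_k$. Then $1\le U_L\le C$. With $t=0$ in Lemma 3.2, define

$$\pi=\sum_{\ell=L}^NU_\ell\sum_{s\in F_\ell}w_sh_s.$$

All constants below are independent of $L$. Lemma 2.2(b) and (3.4) give

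$$\pi\le C,\qquad|\nabla\pi|^2/\pi\le C4^{-L}\quad\text{on }|x|\le2^{L-1}.\tag{3.6}$$

*A lower bound for $\pi$.* Let $|x|\le2^{\ell+3}$. For $s\in F_k$, (3.3) applies at $x$ unless $(|s|/\sigma)^2>2^{k-\ell-3}$. By Lemma 2.1(a), the exceptional points contribute at most $C2^{\ell-k}$ to $E_k$. Let $E_k'$ be the contribution of the other points. For every integer $d\ge0$,

$$\pi(x)\ge c\sum_{k\ge\ell+d}E_k'\sum_{j\ge k}E_j'\ge\frac c2\Big(\sum_{k\ge\ell+d}E_k'\Big)^2\ge\frac c2\big(U_{\ell+d}-C_12^{-d}\big)_+^2.\tag{3.7}$$

Fix $d_0$ with $C_12^{-d_0}\le1/4$. Taking $d=d_0$ shows that

$$\pi\ge c\quad\text{on }|x|\le2^{L-d_0}.\tag{3.8}$$

Divide $[L,N]$ into the intervals of integers on which $2^{-i-1}U_L<U_\ell\le2^{-i}U_L$, $i=0,1,\dots$. Call the last $i+d_0$ members of the $i$th interval *bad* (all its members, if it is shorter), and call the other indices *good*. Then

$$\sum_{\ell\text{ bad}}U_\ell\le C\sum_i(i+d_0)2^{-i}\le C.\tag{3.9}$$

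If $\ell$ is good and lies in the $i$th interval, then $\ell+i+d_0$ lies in the same interval. So (3.7) with $d=i+d_0$ gives

$$\pi\ge cU_\ell^2\quad\text{on }|x|\le2^{\ell+3}.\tag{3.10}$$

*An upper bound for $I(\pi)$.* Let $\pi'$ be the part of $\pi$ coming from bad indices. In the plane $I(h_s)\le C$, and $\sum_{F_\ell}w_s\le C$. Thus (3.9) gives $\int|\nabla\pi'|^2/\pi\le I(\pi')\le C$.

For good $\ell$ and $s\in F_\ell$ we claim that

$$U_\ell w_s|\nabla h_s|/\sqrt\pi\le Cw_s\sigma^{-1}g_s^{1/4}.\tag{3.11}$$

On $|x|\le2^{\ell+3}$ this follows from (3.2) and (3.10). Elsewhere, $\pi\ge U_\ell w_sh_s$ bounds the left side by $Cw_s^{1/2}\sigma^{-1}g_s^{1/3}$. There $|x-\mu|\ge3|\mu|$, so $g_s^{1/12}\le w_s^{3/4}$, and the claim follows.

By Cauchy–Schwarz,

$$\Big(\sum_sw_s\sigma^{-1}g_s^{1/4}\Big)^2\le\Big(\sum_s\frac{|x|}{|s|}g_s^{1/4}\Big)\Big(\sum_sw_s^2\frac{|s|}{\sigma^2|x|}g_s^{1/4}\Big).$$

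The first factor is bounded, by Lemma 2.2(a). For the second we use

$$\int_{R^2}\sigma^{-2}|x|^{-1}g_s^{1/4}\,dx\le C/|s|.$$

To see this, use $|x|^{-1}\le2/|s|$ outside the disc of radius $|s|/2$, and $\sigma^{-2}g_s^{1/4}\le C|s|^{-2}$ inside it. The second factor therefore has integral at most $CU_L$. Together with the bound for $\pi'$, this shows that $I(\pi)\le C$.

*Conclusion.* Let $\delta$ satisfy (2.1), and let $L\to\infty$. By (3.8), $\liminf m(x)\ge c$ for every $x$. Fatou's lemma and the second inequality in (3.1) show that $V\in L_2$. The functions $J_\pi^{1/2}$ are bounded in $L_2$, and by (3.6) they tend to zero uniformly on bounded sets. Hence $\int VJ_\pi^{1/2}\to0$. Since $m\le C$, the first inequality in (3.1) and Fatou's lemma now give $V=0$ almost everywhere. □

## 4. Inadmissibility

For bounded measurable $\gamma:R^n\to R^n$, let $\delta_\gamma(\theta\mid x)=p_1(x+\gamma(x)-\theta)$. We start from the calculation in Gatsonis (1984, Theorem 4.1). Since $\|\delta_\gamma(x)\|=\|\bar\delta(x)\|$ and $1-e^{-y}\le y$,

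$$R(s,\delta_\gamma)-R(s,\bar\delta)\le\iint\pi_s(\theta)\,p_1(x-\theta)^2\big[|\gamma(x)|^2+2(x-\theta)\cdot\gamma(x)\big]\,d\theta\,dx.$$

Now $p_1^2=\|p_1\|^2p_{1/2}$ and $2zp_{1/2}(z)=-\nabla p_{1/2}(z)$. So $\delta_\gamma$ has strictly smaller risk than $\bar\delta$ at $s$ whenever

$$D_s(\gamma)=\int\big(k_s|\gamma|^2-\gamma\cdot\nabla k_s\big)\,dx<0,\qquad k_s=p_{b+1/2}(\cdot-\mu).\tag{4.1}$$

Note that $\sigma^2/2\le b+1/2\le\sigma^2$.

**(I) Arbitrary classes.**

**THEOREM 4.1.** *Let $S$ be any set for which* (3.5) *fails. For every sufficiently large $r$ there is a bounded $\gamma$ such that $R(s,\delta_\gamma)<R(s,\bar\delta)$ for all $s\in S_r$.*

PROOF. Constants may depend on $S$ but not on $r$. In each cell meeting $S_r$, choose a point of $S_r$ whose weight is at least half the supremum over $S_r$ in that cell. Let $T$ be the set of chosen points. For large $r$,

$$\sum_{s\in T,\ |s|\ge\rho}w_s\le\frac{C}{G(\rho\vee r)}\qquad\text{for all }\rho\ge0.\tag{4.2}$$

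Let $\phi$ be a smooth radial probability density supported in the unit ball, and let $\phi_\sigma=\sigma^{-n}\phi(\cdot/\sigma)$. Define

$$\xi(x)=\sum_Tw_s\,\mu\int_0^1\phi_\sigma(x-y\mu)\,dy.$$

Then

$$\nabla\cdot\xi=\sum_Tw_s\big[\phi_\sigma(x)-\phi_\sigma(x-\mu)\big],$$

and $|\xi|\le Ch$, where

$$h(x)=\sum_Tw_s\sigma^{1-n}1\{|x|\le2|s|\}.$$

Introduce the radial functions

$$v(x)=\frac{(1+|x|)^{1-n}}{G(|x|\vee r)},\qquad\psi=\sum_Tw_s\phi_\sigma+h^2+v^2.$$

We claim that

$$\psi\le\frac C{G(r)},\qquad\int_{|x|>\rho}\psi\le\frac C{G(\rho\vee r)}\quad(\rho\ge0).\tag{4.3}$$

The first bound follows from (4.2), since $\sigma\ge1$. The second holds for $\sum w_s\phi_\sigma$ by (4.2), and for $v^2$ by direct integration. It remains to treat $h^2$. If $n=1$, then $h\le Cv$. If $n=2$, Cauchy–Schwarz and Lemma 2.1(a) give, with sums over $s\in T$ such that $|s|\ge|x|/2$,

$$h(x)^2\le\Big(\sum\frac{w_s}{|s|}\Big)\Big(\sum\frac{w_s|s|}{\sigma^2}\Big)\le C\sum\frac{w_s}{|s||x|}.$$

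The integral of $(|s||x|)^{-1}$ over $|x|\le2|s|$ is a constant. Hence $\int_{|x|>\rho}h^2\le C\sum_{|s|\ge\rho/2}w_s$, which completes the proof of (4.3).

Put $\kappa=\int\psi\le C/G(r)$. Let $A_1=2$, let $A_2$ be the length of the unit circle, and define

$$\zeta(x)=\frac{x}{A_n|x|^n}\int_{|y|<|x|}(\kappa p_{1/2}-\psi)\,dy.$$

Then $\nabla\cdot\zeta=\kappa p_{1/2}-\psi$ in the sense of distributions. Moreover $|\zeta|\le Cv$. For $|x|\le1$ this follows from the first bound in (4.3). For $|x|>1$ it follows from the second, because $\kappa p_{1/2}-\psi$ has total integral zero.

Take $\gamma=\varepsilon(\xi+\zeta)$, with $\varepsilon>0$ so small that $|\gamma|^2\le\varepsilon(h^2+v^2)$. Then

$$\nabla\cdot\gamma+|\gamma|^2\le\varepsilon\Big[\kappa p_{1/2}-\sum_Tw_s\phi_\sigma(\cdot-\mu)\Big].$$

Let $s\in S_r$, and let $s'$ be the chosen point of its cell. We have

$$\int k_sp_{1/2}=p_{\sigma^2}(\mu)\le\sigma^{-n}w_s.$$

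The density $\phi_{\sigma'}(\cdot-\mu')$ is supported within distance $4\sigma$ of $\mu$, where $k_s\ge c\sigma^{-n}$. Also $w_{s'}\ge w_s/2$. Since $\gamma$ and its divergence are bounded, we may integrate by parts in (4.1) to obtain

$$D_s(\gamma)\le\varepsilon\sigma^{-n}w_s(\kappa-c).$$

For large $r$ this is negative throughout $S_r$. □

**COROLLARY 4.1.** *If $S$ contains a layer, then $\bar\delta$ is admissible at infinity over $S$ if and only if $\limsup_{r\to\infty}G(r)W_1(S_r)=\infty$.*

**(II) Collinear means in the plane.**

**THEOREM 4.2.** *Let $n=2$, and suppose that the means in $S$ lie on a line through the origin. Then $\bar\delta$ is admissible over $S$ if and only if $W_2(S)=\infty$. If $W_2(S)<\infty$, there is a bounded $\gamma$ such that $R(s,\delta_\gamma)<R(s,\bar\delta)$ for all $s\in S$.*

PROOF. In view of Theorem 3.2, only the last assertion needs proof. Rotate so that the line is the first axis. A cell $K$ meeting $S$ then has level $j$ and index $(k,0)$ for some $j,k$. Associate with it the weight $w_K=\sup_{S\cap K}w_s$ and the square

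$$K^*=[2^jk,\,2^j(k+1))\times[2^j,\,2^{j+1})$$

in the sample space. These squares are disjoint. Put

$$\omega=\sum_K2^{-j}w_K1_{K^*}.$$

Then $\int\omega^2=W_2(S)$. Since $w_K\le\exp(-(|k|-1)_+^2/8)$, we also have $\omega(x)\le C/(1+|x_1|)$.

For $x_1>0$ define

$$\Omega(x)=\int_{x_1}^\infty\omega(y,x_2)^2\,dy,\qquad\Lambda(x)=\Omega(x)+\int_{x_1}^\infty\Omega(y,x_2)^2\,dy.$$

For $x_1<0$ use the integrals over $(-\infty,x_1)$ instead. On each side of the second axis, $\Omega$ is nonincreasing in $|x_1|$ and is at most $C/(1+|x_1|)$. Therefore

$$\Lambda(x)\le\Omega(x)+\int_0^\infty\min(\Omega(x),C/y)^2\,dy\le C\Omega(x).$$

Set

$$\gamma=(\gamma_1,\gamma_2)=\big(\varepsilon^2\operatorname{sgn}(x_1)\Lambda,\ -\varepsilon\omega\big).$$

For small $\varepsilon>0$ we have, almost everywhere off the second axis,

$$|\gamma|^2\le\varepsilon^2(\omega^2+\Omega^2)=-\partial_1\gamma_1.$$

Across that axis $\gamma_1$ has a nonnegative jump, whose integral with respect to $x_2$ is at most $C\varepsilon^2W_2(S)$. For $s\in S$ the mean lies on the first axis, so

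$$k_s(0,x_2)\le k_s(0,0)\le C\sigma^{-2}w_s.$$

Integration by parts in $x_1$ now gives

$$\int\big(k_s|\gamma|^2-\gamma_1\partial_1k_s\big)\le C\varepsilon^2W_2(S)\,\sigma^{-2}w_s.$$

On the other hand, $\partial_2k_s\le0$ in the upper half plane, and $\partial_2k_s\le-c\sigma^{-3}$ on the square belonging to the cell of $s$. Thus

$$-\int\gamma_2\partial_2k_s=\varepsilon\int\omega\,\partial_2k_s\le-c\varepsilon\sigma^{-2}w_s.$$

One sufficiently small $\varepsilon$ therefore gives (4.1) for all $s\in S$. □

## 5. Where a competitor must lose

We first evaluate the tests for classes with a regular boundary. Write $L_1=\log b$, $L_2=\log L_1$ and $L_3=\log L_2$.

EXAMPLE. *Priors which make the origin implausible.* Let $\lambda\ge2$ be continuous and increasing on $[b_0,\infty)$, where $b_0\ge1$, and suppose that $\lambda(4b)-\lambda(b)$ is bounded. Consider

$$S(\lambda)=\{(\mu,b):b\ge b_0,\ |\mu|^2\ge b\lambda(b)\},$$

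where $\mu$ ranges over a subspace of dimension $d\ge1$. If $d=n$, this class contains a layer.

On $S(\lambda)$ we have $|s|=|\mu|$. For large $|\mu|$, the largest permitted variance $b(\mu)$ solves $b\lambda(b)=|\mu|^2$. Let $a_\ell^2$ be the value of $\lambda(b(\mu))$ at $|\mu|=2^\ell$. The boundary points $(\mu,b(\mu))$ in $H_\ell$ satisfy $|\mu|^2/\sigma^2=a_\ell^2+O(1)$. They have $\sigma\le C2^\ell/a_\ell$, so they occupy at least $ca_\ell^d$ cells. Together with Lemma 2.1(b), this shows that

$$W_q(S(\lambda)\cap H_\ell)\asymp a_\ell^d\exp(-qa_\ell^2/2).\tag{5.1}$$

In the following cases $\beta$ is real and $b_0$ is large.

(i) Let $n=d=1$ and $\lambda=L_1+\beta L_2$. Then $a_\ell^2=2\ell\log2+(\beta-1)\log\ell+O(1)$, and (5.1) with $q=1$ is of order $2^{-\ell}\ell^{1-\beta/2}$. By Corollary 4.1, $\bar\delta$ is admissible at infinity if and only if $\beta<2$.

(ii) Let $n=d=2$ and $\lambda=4L_2+\beta L_3$. Then (5.1) with $q=1$ is of order $\ell^{-2}(\log\ell)^{1-\beta/2}$. Again $\bar\delta$ is admissible at infinity if and only if $\beta<2$.

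(iii) Let $n=2$, $d=1$ and $\lambda=L_2+\beta L_3$. Then (5.1) with $q=2$ is of order $\ell^{-1}(\log\ell)^{1/2-\beta}$. By Theorem 4.2, $\bar\delta$ is admissible if and only if $\beta\le3/2$.

For $\delta\ne\bar\delta$ define

$$\rho_\delta(b)=\sup\{|\mu|:R((\mu,b),\delta)>R((\mu,b),\bar\delta)\}\in[0,\infty].$$

The set in braces is nonempty for every $b$, by the proof of Theorem 3.1 of Gatsonis (1984).

**THEOREM 5.1.** *Let $\delta\ne\bar\delta$. If $n=1$, then*

$$\liminf_{b\to\infty}\frac{\rho_\delta(b)}{\sqrt{b\log b}}\ge1,$$

*and for some $\delta_\gamma\ne\bar\delta$ the ratio tends to 1. If $n=2$, then*

$$\liminf_{b\to\infty}\frac{\rho_\delta(b)}{\sqrt{b\log\log b}}\ge\sqrt2,\qquad\limsup_{b\to\infty}\frac{\rho_\delta(b)}{\sqrt{b\log\log b}}\ge2,$$

*and some $\delta_\gamma\ne\bar\delta$ gives equality in both.*

PROOF. Let $S=\{(\mu,b):|\mu|>\rho_\delta(b)\}$, so that (2.1) holds. If one of the three inequalities fails, then $\rho_\delta$ is finite somewhere and $S$ contains a layer. We show that (3.5) then holds, which contradicts Theorem 3.1.

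Suppose that a lower limit is too small. For some $\eta\in(0,1)$, the set $S$ contains points with $b\to\infty$ and $|\mu|^2=\eta bL_1$ if $n=1$, or $|\mu|^2=2\eta bL_2$ if $n=2$. At these points $w_s\ge b^{-\eta/2}$ or $w_s\ge L_1^{-\eta}$, respectively. In both cases $G(|s|)w_s\to\infty$, which implies (3.5). If the upper limit is too small, then $S$ contains the class of Example (ii) with $\beta=0$ and some $b_0$, and (3.5) holds again.

For sharpness when $n=1$, apply Theorem 4.1 to Example (i) with $\beta=2$. The resulting procedure has $\rho_\delta(b)^2\le b(L_1+2L_2)$ for all large $b$.

For $n=2$ and $k\ge2$, let $b_k=\exp(2^k)$, let $\alpha_k^2$ be the value of $2L_2+2L_3$ at $b_k$, and put

$$T_k=\{(\mu,b_k):|\mu|\ge\alpha_k\sigma\}.$$

Apply Lemma 2.1(b) in each shell meeting $T_k$, with $a=\max(\alpha_k,2^\ell/\sigma)$, and sum over the shells. This gives

$$W_1(T_k)\le C\alpha_k^2e^{-\alpha_k^2/2}\le C2^{-k}.$$

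The set $T_k$ has nonremote points with $|s|\ge r$ only if $1+b_k\ge r$. The sum of $2^{-k}$ over these $k$ is $O(1/\log r)$. Hence (3.5) fails for the union of all the $T_k$ and the class of Example (ii) with $\beta=2$. Theorem 4.1 supplies a procedure with

$$\rho_\delta(b)^2\le b(4L_2+2L_3),\qquad\rho_\delta(b_k)^2\le(1+b_k)\alpha_k^2$$

for all large $b$ and $k$. It attains both constants. □

REMARKS. (i) The two tests are different. Take $n=2$ and $\lambda=\frac32L_2$. By (5.1), $W_1=\infty$ and $W_2<\infty$ for both $d=1$ and $d=2$. The procedure $\bar\delta$ is inadmissible when $d=1$ and admissible when $d=2$. So the layer cannot be omitted from Theorem 3.1, and collinearity cannot be omitted from Theorem 4.2.

(ii) If $W_1(S)<\infty$, the uniform prior is not a mixture over $S_r$ for large $r$. Indeed, such a mixture would satisfy $\int m_s(x)\,\nu(ds)=1$ for all $x$. Taking $x$ to be one of the means in a cell $K$ gives $\int_K\sigma^{-n}\,d\nu\le C$. Taking $x=0$ then gives $1\le CW_1(S_r)$, which is false for large $r$. Thus Examples (i) and (ii) with $\beta<2$ have admissibility without such a representation. For $q=1$, the series with terms (5.1) has the form of the upper class test for Brownian motion (see Dvoretzky and Erdős, 1951), and its threshold is $\lambda\sim2L_2$. Admissibility in the plane persists up to $\lambda\sim4L_2$.

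(iii) The theorems also hold for the estimator $X$ of $\theta$, with $R$ replaced by Bayes risk under quadratic loss. The excess risk of $X+\gamma(X)$ is $\int(m_s|\gamma|^2-2\gamma\cdot\nabla m_s)$. Since $|\nabla m|^2\le mJ_\pi$, (3.1) holds with $V=|\gamma|$, and Section 3 uses nothing else about the loss. The excess risk of $X+2\gamma(X)$ is $4D_s(\gamma)$, with $m_s$ in place of $k_s$. The proof of Theorem 4.2 is then unchanged. In the proof of Theorem 4.1, replace $w_s$ by $\exp\{-|\mu|^2/(2\sigma^2+1)\}$. This weight is at most $w_s^{2/3}$ everywhere, at most $Cw_s$ at nonremote points, and at most $e^{-|\mu|/3}$ at remote ones. Hence Lemma 2.1(a) and (4.2) remain valid for it.

## REFERENCES

BERGER, J. O. (1985). *Statistical Decision Theory and Bayesian Analysis*, 2nd ed. Springer, New York.

BLYTH, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

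BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

CHEN, L. H. Y. (1982). An inequality for the multivariate normal distribution. *J. Multivariate Anal.* **12** 306–315.

DAHLBERG, B. (1976). A minimum principle for positive harmonic functions. *Proc. London Math. Soc. (3)* **33** 238–250.

DVORETZKY, A. and ERDŐS, P. (1951). Some problems on random walk in space. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 353–367.

EATON, M. L. (1992). A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.* **20** 1147–1179.

EATON, M. L., HOBERT, J. P., JONES, G. L. and LAI, W.-L. (2008). Evaluation of formal posterior distributions via Markov chain arguments. *Ann. Statist.* **36** 2423–2452.

GATSONIS, C. A. (1984). Deriving posterior distributions for a location parameter: a decision theoretic approach. *Ann. Statist.* **12** 958–970.

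HAYMAN, W. K. and LYONS, T. J. (1990). Bases for positive continuous functions. *J. London Math. Soc. (2)* **42** 292–308.

JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 361–379.

KUBOKAWA, T., MARCHAND, É. and STRAWDERMAN, W. E. (2015). On predictive density estimation for location families under integrated squared error loss. *J. Multivariate Anal.* **142** 57–74.

MARUYAMA, Y., BROWN, L. D. and GEORGE, E. I. (2022). Ensemble minimaxity of James–Stein estimators. arXiv:2206.10856.

MUCKENHOUPT, B. (1972). Hardy's inequality with weights. *Studia Math.* **44** 31–38.

RANOŠOVÁ, J. (1994). Sets of determination for parabolic functions on a half-space. *Comment. Math. Univ. Carolin.* **35** 497–513.

ROSHKA, O. (2026). Beyond Brown's radial tests: admissibility, parabolicity, and a doubling-Poincaré prior that neither test decides. arXiv:2610.34309.
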